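\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\epsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[LSD of all products of submatrices of a Haar unitary matrix]{Limiting spectral distribution of all products of submatrices of one Haar unitary matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $k$, and consider all products $A_1\cdots A_k$ of submatrices of a single $n\times n$ Haar unitary matrix, with given dimensions proportional to $n$ and the outer dimension the smallest. The submatrices may overlap, and their rows and columns may be listed in any order. We show that, outside an event of probability $e^{-cn^2}$, the spectral distributions of all these products are simultaneously close to the known limit for $k$ independent truncations. For square submatrices, we also find the limit law of the $k$th roots of the moduli of the eigenvalues, simultaneously for all products of length $k=o((n/\log n)^{1/3})$.
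\end{abstract}

\maketitle

\section{Introduction and main results}

Throughout, $U_n$ is an $n\times n$ \emph{Haar unitary matrix}, that is, a matrix drawn from the invariant probability measure on the unitary group. The \emph{empirical spectral distribution} (ESD) of an $m\times m$ matrix $A$ is
$$\mu_A=\frac1m\sum_{j=1}^m\delta_{\lambda_j(A)},$$
where the eigenvalues are listed by decreasing modulus. A non-random weak limit of ESDs is called a \emph{limiting spectral distribution} (LSD). We write $d$ for the bounded Lipschitz distance between probability measures, and $X$ for a uniform random variable on $(0,1)$.

By a $p\times q$ \emph{submatrix} of $U_n=(u_{ij})$ we mean a matrix $(u_{i_aj_b})_{a\le p,\,b\le q}$, where $i_1,\ldots,i_p$ are distinct and $j_1,\ldots,j_q$ are distinct. The indices need not be increasing.

Let $n_1,\ldots,n_{k+1}\le n$ satisfy
\begin{equation}\label{eq:dims}
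n_1=n_{k+1}=\min_i n_i,\qquad \frac n{n_i}\to\alpha_i\in[1,\infty)\quad\text{as } n\to\infty .
\end{equation}
Let $\mu_k$ be the rotationally invariant probability measure on $\C$ under which $|z|^2$ has the law of
$$\prod_{i=1}^k\frac{\alpha_1-\alpha_iX}{\alpha_i(\alpha_1-X)}.$$
For $\alpha_i>1$, Adhikari and Bose \cite{AB} identified $\mu_k$ as the LSD of $A_1\cdots A_k$ when the $A_i$ are $n_i\times n_{i+1}$ corners of $k$ \emph{independent} Haar unitary matrices. In that model the eigenvalues are determinantal \cite{ZS,ARRS,ABKN}, and the product is bi-unitarily invariant.

In this article we ask what happens if all the factors are cut from the \emph{same} matrix, by someone who has seen it and wants to change the spectrum of the product. For a fixed choice of submatrices, neither the determinantal formula nor the invariance is available in general. Moreover, the number of choices is exponential in $n\log n$. Our main result is that no choice changes the limit.

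\begin{theorem}\label{thm:all}
Fix $k$ and assume \eqref{eq:dims}. Let $\mathcal P_n$ be the set of all products $A_1\cdots A_k$ in which $A_i$ is an $n_i\times n_{i+1}$ submatrix of $U_n$. For every $\e>0$ there is $c>0$ such that, for all large $n$,
$$\P\Big(\max_{A\in\mathcal P_n}d(\mu_A,\mu_k)>\e\Big)\le e^{-cn^2}.$$
In particular, the maximum tends to zero almost surely.
\end{theorem}

The speed $n^2$ is optimal. Indeed, the event $\|U_n-I\|\le\delta$ has probability at least $e^{-C(\delta)n^2}$, and on it the product of the upper left corners has all its eigenvalues within $k\delta$ of $1$.

For the moduli of the eigenvalues, the number of factors may grow like a power of $n$.

\begin{theorem}\label{thm:long}
Let $m\le n$ with $n/m\to\alpha\in[1,\infty)$, and let $k_n^3\log n=o(n)$. Let $\varrho_\alpha$ be the law of $X/(\alpha-1+X)$. Then, almost surely,
$$\max_{1\le k\le k_n}\ \max_{A_1,\ldots,A_k}\ d\Big(\frac1m\sum_{j=1}^m\delta_{|\lambda_j(A_1\cdots A_k)|^{2/k}},\ \varrho_\alpha\Big)\to0,$$
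where $A_1,\ldots,A_k$ range over all $m\times m$ submatrices of $U_n$.
\end{theorem}

We do not know whether the restriction on $k_n$ is necessary. For a growing number of independent factors, see \cite{JQ}.

Theorem \ref{thm:all} follows from a single ring theorem in which the Haar matrix is repeated. The function $q_\nu(x)=S_\nu(-x)^{-1/2}$ appearing in it is defined precisely in Section \ref{sec:prelim}.

\begin{theorem}\label{thm:ring}
Fix $k$. Let $D_1,\ldots,D_k$ be non-random $n\times n$ matrices with norms bounded uniformly in $n$, and suppose that the ESD of $D_i^*D_i$ converges weakly to $\nu_i$ for each $i$. Put
$$W_n=D_1U_nD_2U_n\cdots D_kU_n.$$
Let $\mu$ be the rotationally invariant probability measure under which $|z|$ has the law of $q_{\nu_1}(X)\cdots q_{\nu_k}(X)$. For every $\e>0$ there is $c>0$ such that, for all large $n$,
$$\P\big(d(\mu_{W_n},\mu)>\e\big)\le e^{-cn^2}.$$
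\end{theorem}

Nothing is assumed about the joint distribution or the invertibility of the $D_i$. The independent model is a special case.

\begin{corollary}\label{cor:mixed}
Let $U_n^{(1)},\ldots,U_n^{(k)}$ be independent Haar unitary matrices. Under the hypotheses of Theorem \ref{thm:ring}, its conclusion holds for $D_1U_n^{(j_1)}\cdots D_kU_n^{(j_k)}$, for any indices $j_1,\ldots,j_k$. Theorem \ref{thm:all} remains true if each $A_i$ may be a submatrix of any of the $U_n^{(j)}$.
\end{corollary}

For $k=1$ and $\alpha_1>1$, Theorem \ref{thm:all} follows from the large deviation principle of Petz and R\'effy \cite{PR}, which uses the explicit eigenvalue density. For $k=1$, convergence in Theorem \ref{thm:ring} is the single ring theorem, proved under regularity assumptions in \cite{GKZ,RV}. The agreement between powers and independent products was observed in \cite{HL,BNS}.

The closest results with repeated factors concern a fixed polynomial in Ginibre, i.i.d.\ or Wigner matrices. Convergence of its ESD in probability is proved in \cite{CGH,Han1,Han2}. For GUE matrices, Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ} obtain deviation probabilities smaller than every power of $n$. These papers do not treat Haar matrices, and bounds of that size are too weak for a union bound over $\mathcal P_n$.

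Those proofs use least singular value estimates. We instead bound a negative moment of $\det(I-tW_n^N)$ with $N$ proportional to $n$ (Lemma \ref{lem:moment}). This controls the characteristic polynomial at order $n$ points at once, and so gives the speed $n^2$.

Several ingredients have earlier sources. Gaussian integrals for inverse determinants, averaged over the unitary group, appear in \cite{Z,FK}. Lemma \ref{lem:capacity} is a capacity bound of the kind used in operator scaling \cite{G}. For one factor, lower bounds on eigenvalue moduli by Lyapunov exponents go back to Dedieu and Shub \cite{DS}. Our final step, in which a radial lower bound identifies the whole limit, is close to the second moment criterion of \cite{CKMYZ}.

\section{Preliminaries}\label{sec:prelim}

We use the language of free probability as in \cite{NS}. Let $(\mathcal A,\vp)$ be a tracial $W^*$-probability space, and let $\vp_n=\frac1n\Tr$ on $n\times n$ matrices. For an element or a matrix $a$, we write $|a|^2=a^*a$ and denote the spectral distribution of $a^*a$ by $\nu_a$.

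The logarithmic potential of a compactly supported probability measure $\mu$ on $\C$ is $V_\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. Its values almost everywhere determine $\mu$. If measures with a common compact support converge weakly, then their potentials converge in $L^1_{\rm loc}$. Also,
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}V_\mu(re^{it})\,dt=\log r+\int\log^+\frac{|\zeta|}r\,d\mu(\zeta).
\end{equation}
The \emph{Brown measure} of $a\in\mathcal A$ is the probability measure whose potential is $\inf_{\eta>0}\frac12\vp\log(|z-a|^2+\eta)$.

Let $\nu$ be a compactly supported probability measure on $[0,\infty)$. If $\nu\ne\delta_0$, then $\psi_\nu(u)=\int\frac{ut}{1-ut}\,d\nu(t)$ maps $(-\infty,0)$ bijectively onto $(\nu(\{0\})-1,0)$. On the latter interval the \emph{$S$-transform} is $S_\nu(z)=\frac{1+z}z\psi_\nu^{-1}(z)$. We put
$$q_\nu(x)=\begin{cases}S_\nu(-x)^{-1/2},&0<x<1-\nu(\{0\}),\\ 0,&\text{for all other } x\in(0,1).\end{cases}$$
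This function is bounded and non-increasing.

If $u$ is a Haar unitary element that is $*$-free from $a$, then $w=au$ is \emph{$R$-diagonal}. Its $*$-distribution is determined by $\nu_w=\nu_a$ (see \cite[Lecture 15]{NS}).

Finally, we fix notation for matrix integrals. On $K\times K$ Hermitian matrices we use the measure $dH=\prod_a dH_{aa}\prod_{a<b}d\Re H_{ab}\,d\Im H_{ab}$. The map $H\mapsto g^*Hg$ has Jacobian $|\det g|^{2K}$, so it preserves the measure $(\det R)^{-K}dR$ on positive definite matrices. We let $\kappa=\kappa_K$ be the constant in the Fourier inversion and Plancherel formulas for the pairing $\Tr HQ$. For integers $a\ge K$, put
$$\Gamma_K(a)=\pi^{K(K-1)/2}\prod_{j=1}^K(a-j)!.$$
A vector $x=(x_1,\ldots,x_K)\in\C^K\otimes\C^n$ has Gram matrix $Q(x)=(x_b^*x_a)_{a,b}$, so that $x^*(H\otimes I)x=\Tr HQ(x)$. For $Q>0$, the maps $I\otimes U$ with $U$ unitary act transitively on $\{x:Q(x)=Q\}$. We denote the invariant probability measure on this set by $\omega_Q$.

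\section{Proofs}

We rely on four known facts.

\begin{fact}[{\cite[Section 6]{BV}, \cite[Theorem 4.4]{HL}, \cite[Section 4]{HS}}]\label{ft:brown}
If $a$ and $b$ are $*$-free, then $\nu_{ab}=\nu_a\boxtimes\nu_b$ and $q_{\nu_{ab}}=q_{\nu_a}q_{\nu_b}$. The Brown measure of an $R$-diagonal element $w$ is rotationally invariant, and under it $|z|$ has the law of $q_{\nu_w}(X)$.
\end{fact}

\begin{fact}[{\cite[Theorem 23.13]{NS}}]\label{ft:free}
If non-random matrices $(D_1,\ldots,D_k)$ converge in $*$-distribution to $(d_1,\ldots,d_k)$, then the expected $*$-moments of $(U_n,D_1,\ldots,D_k)$ converge to those of $(u,d_1,\ldots,d_k)$. Here $u$ is a Haar unitary element, $*$-free from $\{d_1,\ldots,d_k\}$.
\end{fact}

\begin{fact}[{\cite[Corollary 17]{MM}}]\label{ft:conc}
If a real function $F$ on the unitary group is $L$-Lipschitz for the Hilbert--Schmidt norm, then $\P(F(U_n)\ge\E F(U_n)+t)\le e^{-nt^2/(12L^2)}$ for $t>0$.
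\end{fact}

\begin{fact}[The complex Wishart law, see \cite{Go}]\label{ft:wishart}
For $n\ge K$, Lebesgue measure on $\C^K\otimes\C^n$ decomposes as
$$dx=\pi^{nK}\Gamma_K(n)^{-1}(\det Q)^{n-K}\,dQ\,d\omega_Q(x).$$
For an integer $a\ge K$, the function $\Gamma_K(a)^{-1}(\det R)^{a-K}e^{-\Tr R}$ is a probability density on $R>0$, with Fourier transform $\det(I+iH)^{-a}$. Under it $\E\Tr R=Ka$, and $\E\Tr R^{-1}=K/(a-K)$ if $a>K$.
\end{fact}

We first express $q_\nu$ by a variational formula and bound the potential of $\mu_{W_n}$ from above. The main work is the matching lower bound, Lemma \ref{lem:lower}. For $0<\theta<1$, define
$$\Lambda_\theta(\nu)=\inf_{s>0}\Big\{\int\log(1-\theta+\theta st)\,d\nu(t)-\theta\log s\Big\}.$$
Note that $\Lambda_\theta(\nu_{rM})=\Lambda_\theta(\nu_M)+2\theta\log r$ for $r>0$. By the next lemma, $\Lambda_\theta/2$ is an integral of the free Lyapunov exponents of Kargin \cite{Ka}.

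\begin{lemma}\label{lem:var}
Let $0<\theta<1-\nu(\{0\})$. The infimum is attained at $s=S_\nu(-\theta)$, and at this point
\begin{equation}\label{eq:balance}
\int\frac{\theta st}{1-\theta+\theta st}\,d\nu(t)=\theta .
\end{equation}
Moreover $\Lambda_\theta(\nu)=2\int_0^\theta\log q_\nu(x)\,dx$. If $\nu^{(n)}\to\nu$ weakly with uniformly bounded supports, then $\Lambda_\theta(\nu^{(n)})\to\Lambda_\theta(\nu)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:var}]
The expression in braces is strictly convex in $\log s$, with limiting slopes $-\theta<0$ and $1-\nu(\{0\})-\theta>0$. Its critical point equation is \eqref{eq:balance}. This reads $\psi_\nu(-\theta s/(1-\theta))=-\theta$, that is, $s=S_\nu(-\theta)$.

Equation \eqref{eq:balance} also gives $\int\frac{st-1}{1-\theta+\theta st}\,d\nu(t)=0$. Hence $\frac{d}{d\theta}\Lambda_\theta(\nu)=-\log S_\nu(-\theta)$. As $\theta\downarrow0$ the minimizer tends to $1/\int t\,d\nu$, so $\Lambda_\theta(\nu)\to0$. This proves the integral formula. The last assertion holds because the infima of convex functions converge when the functions converge pointwise to a limit that tends to $+\infty$ at both ends of the line.
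\end{proof}

\begin{lemma}\label{lem:upper}
In the setting of Theorem \ref{thm:ring}, let $w$ be $R$-diagonal with $\nu_w=\nu_1\boxtimes\cdots\boxtimes\nu_k$. Its Brown measure is $\mu$. For $z\in\C$ and $\eta,\delta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn^2}$,
\begin{equation}\label{eq:upper}
\vp_n\log(|z-W_n|^2+\eta)\le\vp\log(|z-w|^2+\eta)+\delta .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
The first assertion is Fact \ref{ft:brown}. Every subsequence has a further subsequence along which $(D_1,\ldots,D_k)$ converges in $*$-distribution. Along it, by Fact \ref{ft:free}, the expected $*$-moments of $W_n$ converge to those of
$$d_1u\cdots d_ku=d_1(ud_2u^{-1})\cdots(u^{k-1}d_ku^{1-k})\,u^k .$$

Let $\mathcal D$ be the $*$-algebra generated by the $d_i$. We claim that the algebras $u^j\mathcal Du^{-j}$, $0\le j<k$, and the $*$-algebra of $u^k$ are free. Multiply out an alternating product of centred elements of the former and non-zero powers of $u^k$. Consecutive centred elements of $\mathcal D$ are then separated by $u^{j'-j+kh}$, where $|j'-j|<k$ and $(j'-j,h)\ne(0,0)$. This exponent is non-zero, so the product has trace zero, which proves the claim.

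Thus every subsequential limit has the $*$-distribution of $w$. By polynomial approximation, the mean of the left side of \eqref{eq:upper} tends to $\vp\log(|z-w|^2+\eta)$. By the Hoffman--Wielandt inequality for singular values, that side is $O(n^{-1/2})$-Lipschitz in $U_n$. Fact \ref{ft:conc} completes the proof.
\end{proof}

The next five lemmas are non-asymptotic and share the following setting. Let $B\ge2$, and let $\theta$ and the non-random $n\times n$ matrices $M_1,\ldots,M_k$ satisfy
\begin{equation}\label{eq:hyp}
B^{-1}\le\theta\le1-B^{-1},\qquad\|M_a\|\le B,\qquad\vp_n(M_a^*M_a)\ge B^{-2}.
\end{equation}
Put
$$W=M_1U_n\cdots M_kU_n,\qquad\Lambda=\sum_{a=1}^k\Lambda_\theta(\nu_{M_a}).$$
We assume $\Lambda>-\infty$, since otherwise the bounds involving $\Lambda$ are trivial. Constants $C,C_0,C_1$ depend only on $B$.

Let $N\ge1$ and $K=kN$, with
\begin{equation}\label{eq:range}
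C_0k^2K\le n
\end{equation}
for a sufficiently large $C_0$. Extend $(M_a)$ periodically and read indices modulo $K$. For $\rho>0$ with $1\le\rho^K\le2$, and with $E_{a,b}$ denoting the $K\times K$ matrix units, define
$$\M=\rho\sum_{a=1}^KE_{a,a+1}\otimes M_a,\qquad L=I\otimes U_n^*-\M,\qquad f=\det(I-\rho^KW^N).$$
Since $\M$ is block cyclic, $|\det L|=|\det(I-\M(I\otimes U_n))|=|f|$. For $K\times K$ matrices $R>0$ and $H=H^*$, put
\begin{align*}
P(R)&=(1-\theta)R\otimes I+\theta\,\M^*(R\otimes I)\M,\\
\Psi(H)&=H\otimes I-\M^*(H\otimes I)\M .
\end{align*}
Finally, let $\RR=\{R:e^{-2n^2}I\le R\le e^{2n^2}I\}$. We begin by replacing the average over $U_n$ with an integral over $K\times K$ matrices.

\begin{lemma}\label{lem:dual}
We have
$$\E\big[|f|^{-2}\one_{|f|\ge1}\big]\le2n^{K^2}\int_{\RR}(\det R)^{n-2K}\int\frac{\kappa\,dH}{|\det(P(R)+i\Psi(H))|}\,dR .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
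Let $\gamma(x)=\pi^{-nK}e^{-\|x\|^2}$. Fix $U_n$ with $|f|\ge1$. Since $\|L\|\le3B$, we have $\|L^{-1}\|^2\le(3B)^{2nK}\le e^{n^2}$.

Let $x=L^{-1}\xi$, where $\xi$ has density $\gamma$. Then $x$ has density $|f|^2\gamma(Lx)$. Let $R_0$ be independent of $\xi$, with the Wishart density for $a=n-K$, and put $R=Q(x)^{-1/2}R_0Q(x)^{-1/2}$. We claim that $R\in\RR$ with probability at least $1/2$.

By Markov's inequality, each of the bounds
$$\Tr Q(x)\le8nKe^{n^2},\qquad\Tr R_0\le8nK,\qquad\Tr R_0^{-1}\le8$$
fails with probability at most $1/8$. Next, $\Tr Q(x)^{-1}=\sum_a\ell_a^{-2}$, where $\ell_a$ is the distance from $x_a$ to the span of the other components. Given those components, $x_a$ is complex Gaussian with covariance at least $\|L\|^{-2}I$. Projecting on a unit vector orthogonal to their span shows that $\ell_a^2\le t$ has probability at most $9B^2t$. So $\Tr Q(x)^{-1}\le72B^2K^2$ also fails with probability at most $1/8$. As $n\ge C_0$, these four bounds imply $R\in\RR$, and the claim follows.

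Write out the joint density of $(x,R)$ in the claim, divide by $|f|^2$, and average over $U_n$. This gives
\begin{equation}\label{eq:Z}
\E\big[|f|^{-2}\one_{|f|\ge1}\big]\le\frac2{\Gamma_K(n-K)}\int_\RR(\det R)^{n-2K}Z(R)\,dR,
\end{equation}
where
$$Z(R)=\E\int\gamma(Lx)(\det Q(x))^{n-K}e^{-\Tr RQ(x)}\,dx .$$

The vector $(I\otimes U_n^*)x$ has law $\omega_{Q(x)}$. Hence $Z(R)=\int e^{-(1-\theta)\Tr RQ(x)}h_x(Q(x))\,dx$, where
$$h_x(Q)=\one_{Q>0}\,(\det Q)^{n-K}e^{-\theta\Tr RQ}\int\gamma(y-\M x)\,d\omega_Q(y)$$
is bounded and continuous. Convolve $h_x$ with the Gaussian approximate identity $\phi_\delta(Q)=\kappa\int e^{-i\Tr HQ-\delta\Tr H^2}dH$. Fatou's lemma and Fact \ref{ft:wishart} give
\begin{multline*}
Z(R)\le\frac{\Gamma_K(n)}{\pi^{nK}}\liminf_{\delta\downarrow0}\iint\phi_\delta(Q(x)-Q(y))\\
\times e^{-(1-\theta)\Tr RQ(x)-\theta\Tr RQ(y)}\,\gamma(y-\M x)\,dx\,dy .
\end{multline*}

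Substitute $y=\M x+\xi$ and insert the formula for $\phi_\delta$. All integrals converge absolutely. For fixed $H$ and $\xi$ we must integrate $e^{-\mathfrak q(x,\xi)}$ over $x$, where
$$\mathfrak q(x,\xi)=x^*\big(((1-\theta)R+iH)\otimes I\big)x+(\M x+\xi)^*\big((\theta R-iH)\otimes I\big)(\M x+\xi).$$
Let $(G_{ij})_{i,j\le2}$ be the block matrix of this form, so that $G_{11}=P(R)+i\Psi(H)$. The Gaussian integral equals
$$\pi^{nK}(\det G_{11})^{-1}\exp\big(-\xi^*(G_{22}-G_{21}G_{11}^{-1}G_{12})\xi\big).$$
The form in the exponent equals $\mathfrak q(-G_{11}^{-1}G_{12}\xi,\xi)$, and $\Re\mathfrak q\ge0$ everywhere. So the exponential has modulus at most one. Integrating against $\gamma(\xi)\,d\xi$, we obtain
$$Z(R)\le\Gamma_K(n)\int\frac{\kappa\,dH}{|\det(P(R)+i\Psi(H))|}.$$
Now use \eqref{eq:Z} and $\Gamma_K(n)/\Gamma_K(n-K)\le n^{K^2}$.
\end{proof}

The following bound supplies the leading term. It depends on the $M_a$ only through their singular values, which is why overlaps between the submatrices do not matter.

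\begin{lemma}\label{lem:capacity}
For every $R>0$ we have $\det P(R)\ge e^{nN\Lambda}(\det R)^n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:capacity}]
As $P(R)$ increases with $\rho$, we may take $\rho=1$. Replacing the zero singular values of $M_a$ by small positive numbers does not decrease $\Lambda$. By continuity of $P(R)$, we may therefore assume that every $M_a$ is invertible.

Let $s_a$ be the minimizer for $\nu_{M_a}$ in Lemma \ref{lem:var}. Put $g=\diag(\sqrt{s_1},\ldots,\sqrt{s_K})$, $R'=g^{-1}Rg^{-1}$ and $\widehat\M=(g\otimes I)\M$. Define
$$\widehat P=(1-\theta)I+\theta\widehat\M^*\widehat\M,\qquad Y_1=\sqrt{1-\theta}\,\widehat P^{-1/2},\qquad Y_2=\sqrt\theta\,\widehat\M\widehat P^{-1/2}.$$
Then $Y_1^*Y_1+Y_2^*Y_2=I$ and
$$\widehat P^{-1/2}P(R)\widehat P^{-1/2}=Y_1^*(R\otimes I)Y_1+Y_2^*(R'\otimes I)Y_2 .$$
The matrices $\widehat P$, $Y_1Y_1^*$ and $Y_2Y_2^*$ are block diagonal. By \eqref{eq:balance}, every diagonal block of $Y_1Y_1^*$ has trace $(1-\theta)n$, and every diagonal block of $Y_2Y_2^*$ has trace $\theta n$.

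For an isometry $Y$ and $A>0$ we have $\log\det(Y^*AY)\ge\Tr(YY^*\log A)$, by Jensen's inequality in an eigenbasis of $Y^*AY$. Apply this with $Y=\binom{Y_1}{Y_2}$ to get
\begin{align*}
\log\det P(R)&\ge\log\det\widehat P+(1-\theta)n\log\det R+\theta n\log\det R'\\
&=n\log\det R+n\sum_{a=1}^K\big\{\vp_n\log(1-\theta+\theta s_aM_a^*M_a)-\theta\log s_a\big\}.
\end{align*}
The last sum equals $N\Lambda$.
\end{proof}

We will compare the integrals in Lemma \ref{lem:dual} with two explicit ones. The second is the Schur decomposition computation for the spherical ensemble (see \cite{Kr}).

\begin{lemma}\label{lem:integrals}
\textup{(a)} $\displaystyle\kappa\int\det(I+H^2)^{-K}dH\le\Gamma_K(K)^{-1}$.

\textup{(b)} If the $K\times K$ matrix $T$ has distinct eigenvalues $t_1,\ldots,t_K$, then
$$\int_\RR\Big(\frac{\det R}{\det(R+T^*RT)}\Big)^K\frac{dR}{(\det R)^K}\le\frac{(4n^2)^K\pi^{K^2}}{\Gamma_K(K)\prod_{i<j}|t_i-t_j|^2}.$$
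\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:integrals}]
(a) Apply Plancherel's formula to the Wishart density with $a=K$. The left side equals $\Gamma_K(K)^{-2}\int_{R>0}e^{-2\Tr R}dR=2^{-K^2}\Gamma_K(K)^{-1}$.

(b) Write $T=G^{-1}\diag(t_i)G$. By the Cholesky decomposition, $R=(gG)^*(gG)$ for a unique $g=h\diag(\sqrt{b_i})$ with $h$ upper unitriangular and $b_i>0$. In these coordinates
$$(\det R)^{-K}dR=dh\prod_i\frac{db_i}{b_i},$$
because both sides are right invariant on the triangular group and they agree at the identity.

The pivot $b_i$ is the minimum of $x^*(G^{-1})^*RG^{-1}x$ over vectors with $x_i=1$ and $x_j=0$ for $j>i$. It is therefore monotone and homogeneous in $R$. So on $\RR$ each $\log b_i$ lies in a fixed interval of length $4n^2$.

The integrand is $\det(I+ZZ^*)^{-K}$ with $Z=h\diag(t_i)h^{-1}$. For $i<j$, the entry $Z_{ij}$ is $(t_j-t_i)h_{ij}$ plus a function of the entries of $h$ nearer to the diagonal. Hence $h\mapsto(Z_{ij})_{i<j}$ is a bijection with Jacobian $\prod_{i<j}|t_i-t_j|^2$.

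Let $Z_j$ be the leading $j\times j$ corner of $Z$, and let $y\in\C^{j-1}$ be the part of its last column above the diagonal. Then
$$\det(I+Z_jZ_j^*)=(1+|t_j|^2)\det\Big(I+Z_{j-1}Z_{j-1}^*+\frac{yy^*}{1+|t_j|^2}\Big).$$
Since $\int_{\C^{j-1}}(1+\|y\|^2)^{-j}dy=\pi^{j-1}/(j-1)!$, a linear change of variables gives
$$\int\det(I+Z_jZ_j^*)^{-j}dy=\frac{\pi^{j-1}}{(j-1)!\,(1+|t_j|^2)}\det(I+Z_{j-1}Z_{j-1}^*)^{-(j-1)}.$$
Using this for $j=K,\ldots,1$ bounds the integral over $Z$ by $\pi^{K(K-1)}/\Gamma_K(K)$.
\end{proof}

We can now prove the main estimate.

\begin{lemma}\label{lem:moment}
Under \eqref{eq:hyp} and \eqref{eq:range}, there is a non-random $\rho$ with $1\le\rho^K\le2$ such that
$$\E\big[|f|^{-2}\one_{|f|\ge1}\big]\le\exp\Big(-nN\Lambda+C_1K^2\big(k^2+\log\tfrac nK\big)\Big).$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
We compress $P(R)$ and $\Psi(H)$ to a subspace on which they split into many $K\times K$ blocks, and then use H\"older's inequality.

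\emph{Step 1: the subspace.} Let $p=\lfloor n/(4B^4k^2)\rfloor$. By \eqref{eq:range}, $p\ge2K$. We construct orthonormal vectors $v_1,\ldots,v_p$ and unit vectors $u_1,\ldots,u_p$ in $\C^n$ such that
\begin{equation}\label{eq:vectors}
v_l^*M_a^*M_bv_{l'}=0\quad(l\ne l',\ \text{all } a,b),\qquad\prod_{a=1}^k|u_l^*M_av_l|^2\ge(15B^2k)^{-k}.
\end{equation}
If $v$ is uniform on the unit sphere of $\C^r$, the logarithm of the squared modulus of each coordinate has mean $-\sum_{j<r}1/j\ge-1-\log r$. By concavity of the logarithm, for $A\ge0$,
\begin{equation}\label{eq:sphere}
\E\log v^*Av\ge\log(\Tr A/r)-1 .
\end{equation}

Given $v_1,\ldots,v_{l-1}$, let $\mathcal V$ be the orthogonal complement of all the vectors $v_{l'}$ and $M_a^*M_bv_{l'}$ with $l'<l$. Its codimension is at most $2k^2p\le n/(2B^4)$. By \eqref{eq:hyp}, the compression of each $M_a^*M_a$ to $\mathcal V$ has trace at least $n/(2B^2)$.

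Choose a uniform unit vector $v$ in $\mathcal V$, and then a uniform unit vector $u$ in the span of $M_1v,\ldots,M_kv$. Two applications of \eqref{eq:sphere} give $\E\log|u^*M_av|^2\ge-\log(2e^2B^2k)$. Summing over $a$ shows that some pair $(u,v)$ can serve as $(u_l,v_l)$.

\emph{Step 2: the choice of $\rho$.} Put $\Phi_l(H)=(I\otimes v_l^*)\M^*(H\otimes I)\M(I\otimes v_l)$. By \eqref{eq:vectors}, the compressions of $P(R)$ and $\Psi(H)$ to $\C^K\otimes\operatorname{span}(v_1,\ldots,v_p)$ are the direct sums of the blocks
$$P_l=(1-\theta)R+\theta\Phi_l(R),\qquad\Psi_l(H)=H-\Phi_l(H).$$
We have $\Phi_l(H)_{a+1,b+1}=\rho^2(v_l^*M_a^*M_bv_l)H_{ab}$. Thus $\Phi_l$ is a weighted cyclic shift on each of the $K$ cyclic diagonals. The determinant of $\Psi_l$ on Hermitian matrices equals that of its complexification, so
$$\det\Psi_l=\prod_{j=0}^{K-1}(1-\rho^{2K}\beta_{lj}),\qquad\beta_{lj}=\prod_{a=1}^Kv_l^*M_a^*M_{a+j}v_l .$$
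For $\beta\in\C$, the set of $t\in[1,4]$ with $|1-t\beta|<1/(8n^2)$ is empty unless $|\beta|\ge1/8$, and so has length at most $2/n^2$. There are $pK\le n^2$ numbers $\beta_{lj}$, and they do not depend on $\rho$. Hence we can fix $\rho^{2K}\in[1,4]$ with
\begin{equation}\label{eq:psi}
|\det\Psi_l|\ge(8n^2)^{-K}\quad\text{for all } l.
\end{equation}

\emph{Step 3: the integral over $H$.} Write $P=P(R)$, and put $Y=P^{-1/2}\Psi(H)P^{-1/2}$ and $Y_l=P_l^{-1/2}\Psi_l(H)P_l^{-1/2}$. Let $J$ be the inclusion of the subspace in Step 2. Then $\bigoplus_lY_l$ is the compression of $Y$ by the isometry $P^{1/2}J(J^*PJ)^{-1/2}$. Compression does not increase singular values, so
$$|\det(P+i\Psi(H))|=\det P\,\det(I+Y^2)^{1/2}\ge\det P\prod_{l=1}^p\det(I+Y_l^2)^{1/2}.$$
The map $H\mapsto Y_l$ has Jacobian $|\det\Psi_l|(\det P_l)^{-K}$. By H\"older's inequality, the bound $p/2\ge K$, \eqref{eq:psi} and Lemma \ref{lem:integrals}(a),
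\begin{align*}
\int\frac{\kappa\,dH}{|\det(P+i\Psi(H))|}&\le\frac1{\det P}\prod_{l=1}^p\Big(\kappa\int\det(I+Y_l^2)^{-p/2}dH\Big)^{1/p}\\
&\le\frac{(8n^2)^K}{\Gamma_K(K)\det P}\prod_{l=1}^p(\det P_l)^{K/p}.
\end{align*}
Put $F=\det P/(\det R)^n$ and $F_l=\det P_l/\det((1-\theta)R)$. Lemma \ref{lem:dual} now gives
\begin{equation}\label{eq:afterH}
\E\big[|f|^{-2}\one_{|f|\ge1}\big]\le\frac{2n^{K^2}(8n^2)^K}{\Gamma_K(K)}\int_\RR F^{-1}\prod_{l=1}^pF_l^{K/p}\,\frac{dR}{(\det R)^K}.
\end{equation}

\emph{Step 4: the integral over $R$.} We have two lower bounds for $F$. Lemma \ref{lem:capacity} gives $F\ge e^{nN\Lambda}$. For the second, multiply $P$ on both sides by $((1-\theta)R)^{-1/2}\otimes I$. The result is at least $I$, so its determinant is at least that of any compression. Hence
$$F\ge(1-\theta)^{nK}\prod_lF_l\ge B^{-nK}\prod_lF_l.$$
Take the geometric mean of these two bounds, with weights $1-2K/p$ and $2K/p$. Since $N\Lambda\le K\log(1+B^2)$ and $nK^2/p\le Ck^2K^2$, we get
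\begin{equation}\label{eq:interp}
F^{-1}\prod_lF_l^{K/p}\le e^{-nN\Lambda+Ck^2K^2}\prod_lF_l^{-K/p}.
\end{equation}

Let
$$T_l=\sqrt{\frac\theta{1-\theta}}\,(I\otimes u_l^*)\M(I\otimes v_l).$$
Since $R\otimes I\ge R\otimes u_lu_l^*$, we have $F_l\ge\det(R+T_l^*RT_l)/\det R$. The matrix $T_l$ is a weighted cyclic shift. By \eqref{eq:vectors}, its eigenvalues $t_i$ are the $K$th roots of a number $\tau$ with $|\tau|^{2/K}\ge(15B^3k)^{-1}$. Therefore
$$\prod_{i<j}|t_i-t_j|^2=K^K|\tau|^{K-1}\ge(15B^3k)^{-K^2}.$$
H\"older's inequality and Lemma \ref{lem:integrals}(b) yield
$$\int_\RR\prod_lF_l^{-K/p}\frac{dR}{(\det R)^K}\le\frac{(4n^2)^K(15\pi B^3k)^{K^2}}{\Gamma_K(K)}.$$
Together with \eqref{eq:afterH} and \eqref{eq:interp}, this gives
$$\E\big[|f|^{-2}\one_{|f|\ge1}\big]\le n^{K^2+4K}\,\Gamma_K(K)^{-2}\,e^{-nN\Lambda+Ck^2K^2}.$$
Finally, $\Gamma_K(K)^2\ge K^{K^2}e^{-CK^2}$ by Stirling's formula, and $K\log n\le K^2(1+\log(n/K))$. The lemma follows.
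\end{proof}

\begin{lemma}\label{lem:lower}
For $0<\e<1$ there is $c=c(B,\e)>0$ with the following property. If \eqref{eq:hyp} holds and $k^3\le cn$, then
$$\P\Big(\frac1n\sum_{j=1}^n\log^+|\lambda_j(W)|\le\frac\Lambda2-\e k\Big)\le e^{-cn^2/k^2}.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Call the event $\mathcal E$. Take $N$ satisfying \eqref{eq:range} and $\rho$ as in Lemma \ref{lem:moment}. The polynomial $\zeta\mapsto\det(I-\zeta\rho^KW^N)$ has degree at most $n$ and constant term $1$. Its mean over the $(n+1)$th roots of unity is $1$, so it has modulus at least $1$ at one of them.

Multiplying $U_n$ by a $K$th root of such a $\zeta$ preserves both the Haar measure and $\mathcal E$. Hence $\P(\mathcal E)\le(n+1)\P(\mathcal E,\,|f|\ge1)$. On $\mathcal E$ we have
$$|f|^2\le\prod_j(1+2|\lambda_j(W)|^N)^2\le9^ne^{nN\Lambda-2\e nK}.$$
By Markov's inequality and Lemma \ref{lem:moment},
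$$\P(\mathcal E)\le\exp\Big(3n-2\e nK+C_1K^2\big(k^2+\log\tfrac nK\big)\Big).$$

Choose $0<\eta<1/C_0$ with $C_1\eta(2+\log(2/\eta))\le\e$. Put $c=\e\eta/12$ and $N=\lfloor\eta n/k^3\rfloor$. If $k^3\le cn$, then $\eta n/(2k^2)\le K\le\eta n/k^2$. So \eqref{eq:range} holds, and the last term in the exponent is at most $\e nK$. The exponent is therefore at most $3n-6cn^2/k^2\le-cn^2/k^2$.
\end{proof}

We now prove the results of the introduction.

\begin{proof}[Proof of Theorem \ref{thm:ring}]
Let $q=q_{\nu_1}\cdots q_{\nu_k}$ and $\theta_0=1-\max_i\nu_i(\{0\})$. For $r>0$ and $0<\theta<\theta_0$, the matrices $M_a=r^{-1/k}D_a$ satisfy \eqref{eq:hyp} for some $B$ and all large $n$. By Lemma \ref{lem:var}, $\Lambda/2\to\int_0^\theta\log(q/r)$. So by Lemma \ref{lem:lower}, for every $\delta>0$, the inequality
\begin{equation}\label{eq:lower}
\int\log^+\frac{|\zeta|}r\,d\mu_{W_n}(\zeta)\ge\int_0^\theta\log\frac{q(x)}r\,dx-\delta
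\end{equation}
fails with probability at most $e^{-cn^2}$, for some $c>0$ and all large $n$.

Suppose that the theorem is false for some $\e$. Then
$$\limsup_{n\to\infty}n^{-2}\log\P(d(\mu_{W_n},\mu)>\e)=0.$$
Enumerate the inequalities \eqref{eq:upper} and \eqref{eq:lower} with rational parameters. For any finitely many of them, there are arbitrarily large $n$ and realizations of $W_n$ that satisfy them and have $d(\mu_{W_n},\mu)>\e$. We thus obtain a subsequence of realizations with $d(\mu_{W_n},\mu)>\e$ along which each of the inequalities eventually holds. Passing to a further subsequence, we may assume $\mu_{W_n}\to\mu'$, where $\mu'\neq\mu$.

We have $2V_{\mu_{W_n}}(z)\le\vp_n\log(|z-W_n|^2+\eta)$, and the right side is $\eta^{-1/2}$-Lipschitz in $z$. Hence \eqref{eq:upper} gives $\limsup V_{\mu_{W_n}}(z)\le V_\mu(z)$ for every $z$. It follows that $V_{\mu'}\le V_\mu$ almost everywhere.

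Since $q$ is non-increasing, optimizing over $\theta$ in \eqref{eq:lower} gives
$$\int\log^+\frac{|\zeta|}r\,d\mu'\ge\int_0^1\log^+\frac{q(x)}r\,dx=\int\log^+\frac{|\zeta|}r\,d\mu .$$
This is trivial when $q\le r$ everywhere, and it extends to all $r>0$ by continuity. By \eqref{eq:jensen}, the integral of $V_{\mu'}-V_\mu$ over every disc centred at $0$ is non-negative. So $V_{\mu'}=V_\mu$ almost everywhere, which contradicts $\mu'\ne\mu$.
\end{proof}

The bounds in Theorem \ref{thm:ring} and Lemma \ref{lem:upper} are uniform over all $D_1,\ldots,D_k$ with prescribed singular values. To see this, choose for each $n$ a tuple whose failure probability is at least half the supremum, and apply the result to that sequence.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Fix a choice of rows and columns. Then $A_i=J_iU_nJ_i'$, where $J_i$ consists of $n_i$ distinct rows of the identity matrix and $J_i'$ of $n_{i+1}$ distinct columns. Put $J_0'=J_k'$ and $D_i=J_{i-1}'J_i$. This is a partial permutation matrix of rank $n_i$.

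The matrices $A=A_1\cdots A_k$ and $W_n=D_1U_n\cdots D_kU_n$ have the same non-zero eigenvalues, so
\begin{equation}\label{eq:pad}
\mu_{W_n}=\frac{n_1}n\mu_A+\Big(1-\frac{n_1}n\Big)\delta_0 .
\end{equation}
Here $\nu_i=\alpha_i^{-1}\delta_1+(1-\alpha_i^{-1})\delta_0$, and solving \eqref{eq:balance} gives
\begin{equation}\label{eq:bern}
q_{\nu_i}(x)^2=\frac{1/\alpha_i-x}{1-x},\qquad0<x<1/\alpha_i .
\end{equation}
Substituting $x=X/\alpha_1$ shows that $\mu=\alpha_1^{-1}\mu_k+(1-\alpha_1^{-1})\delta_0$. Thus
$$d(\mu_A,\mu_k)\le\frac n{n_1}d(\mu_{W_n},\mu)+o(1).$$
By the uniform form of Theorem \ref{thm:ring}, $\P(d(\mu_A,\mu_k)>\e)\le e^{-2cn^2}$ for some $c>0$, all large $n$, and every choice. There are at most $(n!)^{2k}\le e^{2kn\log n}$ choices, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Call $W=D_1U_n\cdots D_kU_n$ a \emph{word of length $k$} if every $D_i$ is a partial permutation matrix of rank $m$. There are at most $e^{2kn\log n}$ such words. For $0<x<1$ put $g_W(x)=|\lambda_{\lceil nx\rceil}(W)|^{1/k}$. Let $\nu=\alpha^{-1}\delta_1+(1-\alpha^{-1})\delta_0$ and $q=q_\nu$.

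Fix rational numbers $r>0$ and $0<\theta<1/\alpha$, and an integer $\ell\ge1$. Apply Lemma \ref{lem:lower} with $M_a=D_a/r$ and $\e=1/(2\ell)$. The constant $B$ does not depend on $k$. Since $k_n^3\log n=o(n)$, for large $n$ the total failure probability is at most
$$\sum_{k\le k_n}\exp\big(2kn\log n-cn^2/k^2\big)\le e^{-n}.$$
By Lemma \ref{lem:var} and the Borel--Cantelli lemma, almost surely for large $n$, all words of length at most $k_n$ satisfy
\begin{equation}\label{eq:longlower}
\int_0^1\log^+(g_W/r)\ge\int_0^\theta\log(q/r)-\frac1\ell .
\end{equation}

For the opposite bound, let $s=S_\nu(-\theta)^\ell$, which is the minimizer for $\nu^{\boxtimes\ell}$. Apply the uniform form of Lemma \ref{lem:upper} with $z=0$ and $\eta=(1-\theta)/(\theta s)$, and take a union bound. Almost surely for large $n$, every word $W'$ of length $\ell$ satisfies
$$\vp_n\log(1-\theta+\theta s|W'|^2)-\theta\log s\le\Lambda_\theta(\nu^{\boxtimes\ell})+1=2\ell\int_0^\theta\log q+1 .$$
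Let $\sigma_{W'}(x)$ be the $\lceil nx\rceil$th largest singular value of $W'$. The left side is at least
$$2\int_0^\theta\log\sigma_{W'}+\theta\log\theta+(1-\theta)\log(1-\theta).$$
Hence $\int_0^\theta\log\sigma_{W'}\le\ell\int_0^\theta\log q+1$.

If $W$ has length $k$, then $W^\ell=W_1'\cdots W_k'$ for some words $W_i'$ of length $\ell$. The inequalities of Weyl and Horn give
$$k\ell\int_0^\theta\log g_W\le\sum_{i=1}^k\int_0^\theta\log\sigma_{W_i'},$$
first when $n\theta$ is an integer and then in general by linear interpolation. Therefore
\begin{equation}\label{eq:longupper}
\int_0^\theta\log g_W\le\int_0^\theta\log q+\frac1\ell .
\end{equation}

Now work on the almost sure event where \eqref{eq:longlower} and \eqref{eq:longupper} eventually hold for each $(r,\theta,\ell)$. Take any sequence of words of lengths at most $k_n$, with $n\to\infty$. By Helly's theorem, along a subsequence $g_W\to g$ almost everywhere, where $g\le1$ is non-increasing and vanishes on $(1/\alpha,1)$.

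Let $\theta_r$ be the length of the interval $\{g>r\}$. For $\theta<\theta_r$, bounded convergence applies in \eqref{eq:longupper}. Letting $\ell\to\infty$ and $\theta\uparrow\theta_r$ gives
$$\int_0^1\log^+(g/r)\le\int_0^1\log^+(q/r),$$
which is trivial if $\theta_r=0$. Inequality \eqref{eq:longlower} gives the reverse bound. Since $\int_0^1\log^+(g/r)=\int_r^\infty\P(g(X)>t)\,dt/t$, and likewise for $q$, the variables $g(X)$ and $q(X)$ have the same law.

Thus the law of $g_W(X)$ converges to that of $q(X)$, uniformly over words of length at most $k_n$. Remove the $n-m$ zero eigenvalues as in \eqref{eq:pad}. By \eqref{eq:bern}, the limit law of $|\lambda_j|^{2/k}$ is that of $q(X/\alpha)^2=(1-X)/(\alpha-X)$, which is $\varrho_\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mixed}]
Let $V_1,\ldots,V_k,U_n$ be independent Haar unitary matrices. Then $V_1U_n,\ldots,V_kU_n$ are also independent and Haar, so we may take $U_n^{(j)}=V_jU_n$. Conditionally on the $V_j$, the product has the form in Theorem \ref{thm:ring}, with $D_i$ replaced by $D_iV_{j_i}$. The singular values are unchanged, so the uniform form of that theorem gives the first assertion. The second follows as in the proof of Theorem \ref{thm:all}, with an extra factor $k^k$ in the union bound.
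\end{proof}

\end{document}
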